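# Pointwise Ergodicity of Stationary Graph Processes: A Strong Law of Large Numbers with Exact Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For signals in time, the strong law of large numbers guarantees that the averages of almost every realization converge to the ensemble mean. For stationary graph processes, Gama and Ribeiro obtained a weak law, valid at some nodes under hypotheses on the eigenvalues of the shift. We prove a strong law for processes generated by filtering independent noise. It holds at every node and assumes nothing about spectral gaps, degrees, symmetries or normality. We also find exactly what it requires of the noise: a finite first moment for doubly stochastic shifts, a finite variance for nonnegative shifts, and a new, strictly stronger integral test for signed shifts. On doubly stochastic graphs, ergodicity extends to correlations and other local statistics, and the iterated logarithm bound holds with its classical constant. The integral test also characterizes almost sure convergence of mean-square optimal graph filters. In particular, ideal low-pass filters can diverge almost surely where the graph shift average converges.

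**Index Terms.** Graph signal processing, ergodicity, strong law of large numbers, law of the iterated logarithm, optimal estimators.

## I. Introduction

A statistical model describes an ensemble of signals, but an experiment often delivers only one. In time, ergodic theorems bridge this gap. The weak law of large numbers says that a long average is unlikely to be far from the ensemble mean. The strong law says that the averages of the observed realization converge, and for independent samples it holds exactly when they have a first moment. Birkhoff's theorem extends the conclusion to other statistics, and the law of the iterated logarithm gives the rate.

This paper establishes the corresponding results on graphs. Graph signal processing replaces the time shift by a matrix supported on the edges of a graph [2], and defines wide sense stationarity (WSS) through this matrix [3]–[5]. Gama and Ribeiro [1] proposed to estimate the ensemble mean by the *graph shift average*, the average of successive diffusions of one realization. Under hypotheses on the eigenvalues, they bounded its error probability at the best of the $N$ nodes by a quantity of order $1/N\epsilon^2$.

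We ask whether the estimate converges almost surely (a.s.) at every node. The difficulty is that a general graph has no symmetries, so the signal seen from one node need not have the same law as the signal seen from another. We show that for filtered i.i.d. noise the answer depends on three classes of shifts and on the distribution of a noise entry $\xi$:

| Class of shifts | Necessary and sufficient condition |
|---|---|
| doubly stochastic | $\mathbb E\lvert\xi\rvert<\infty$ |
| nonnegative | $\mathbb E\xi^2<\infty$ |
| signed | the integral test (1) |

The test is

$$\int_1^\infty \psi(t)\,\frac{\log t}{t}\,dt<\infty,\qquad \psi(t):=\sup_{s\ge t}\,s^2\,\mathbb P(|\xi|>s). \tag{1}$$

Necessity means that every distribution violating a condition diverges a.s. on some graph of that class.

The closest earlier results concern opinion dynamics. Golub and Jackson [6] characterized the weak law for consensus on growing networks. Amir et al. [7] proved a.s. convergence of repeated averaging on infinite graphs, for bounded degrees and bounded noise. For averaging at random times, a different model, a.s. convergence on bounded-degree graphs was proved for bounded noise in [8] and for moments of order $p>4$ in [9]. Strong laws for weighted averages [10] rely on a structure of the weights that diffusions lack. The Rademacher–Menshov theory [11], [12] treats arbitrary orthogonal series by restricting their coefficients, and it has been applied to least squares estimators [13]. Here the coefficients are unrestricted and the condition falls on the noise. To our knowledge, condition (1) has not appeared before.

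We first define graph shift averages and the processes under study (Sec. II). We then prove the strong law (Thm. 1) and the necessity of its conditions (Thm. 2). For doubly stochastic shifts we extend it to nonlinear statistics (Thm. 3) and compare its deviations with those of ordinary sample means (Thm. 4). Optimal filters are treated in Sec. IV (Thm. 5), and Sec. V concludes.

## II. Graph Shift Averages

Let $\mathcal V$ be a finite or countably infinite set of nodes. A *shift* is a real matrix $S$ indexed by $\mathcal V$. Its nonzero entries are the edges of a graph, which we assume connected when directions are ignored. Unmarked norms are those of $\ell^2(\mathcal V)$, $e_k$ is a coordinate vector, and $C$ denotes a constant that may change from line to line.

We always normalize so that $\|S\|\le1$, and we distinguish three nested classes.

- *Balanced* shifts are nonnegative, with all row and column sums equal to one. Examples are the time shift and Metropolis weights on any locally finite undirected graph.
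- *Nonnegative* shifts have nonnegative entries. They include every shift of [1], divided by its largest eigenvalue $\lambda_1$.
- *Signed* shifts have no further restriction. Covariance graphs are an example.

**Definition 1.** The graph shift average of a signal $x$ is

$$\hat\mu_L:=M_Lx,\qquad M_L:=\frac1L\sum_{\ell=0}^{L-1}S^\ell .$$

Computing it takes $L-1$ exchanges between neighbors. In [1], $L$ equals the number of nodes. We let $L$ grow on a fixed, possibly infinite graph, and give finite-sample bounds in Sec. III-C.

By the mean ergodic theorem, $M_L$ and $M_L^{\mathsf T}$ converge strongly to the orthogonal projection $\Pi$ onto the square-summable fixed vectors of $S$. If $S$ is balanced, such a vector satisfies $\sum_{k,y}S_{ky}(v_k-v_y)^2=0$ and is therefore constant. Hence $\Pi=0$ on every infinite balanced graph.

### A. Stationary Graph Processes

**Definition 2.** A *linear graph process* is a signal $x=\mu+Hw$ with the following properties.

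1. The mean satisfies $S\mu=\mu$, with absolutely convergent sums. It need not be constant or square-summable.
2. The filter $H$ is bounded on $\ell^2$ and commutes with $S$.
3. The entries of $w$ are independent copies of a variable $\xi$, centered whenever it is integrable. We write $\sigma^2=\mathbb E\xi^2$.

For normal $S$ and $\sigma<\infty$, this is the filtered white noise model of [5] with independent inputs. It contains every Gaussian WSS process with bounded power spectral density.

Fix a node $k$ and let $f=H^{\mathsf T}e_k$. The estimation error at $k$ is

$$[\hat\mu_L-\mu]_k=\langle a_L,w\rangle,\qquad a_L:=M_L^{\mathsf T}f, \tag{2}$$

where the series converges in $L^2$ if $\sigma<\infty$, and in $L^1$ in case (i) below. When $0<\sigma<\infty$, the estimate is consistent in mean square if and only if $\Pi f=0$.

**Remark 1.** Independence of the inputs is an assumption that [1] does not make. Some assumption beyond second-order stationarity is needed, since even in time a WSS process can obey the weak law and violate the strong law [14].

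## III. Graph Ergodicity

### A. Strong Law of Large Numbers

**Theorem 1 (Strong law of large numbers).** *Let $x$ be a linear graph process. Assume one of the following.*

*(i) $S$ is balanced, $H$ has bounded absolute row sums, and $\mathbb E|\xi|<\infty$.*

*(ii) $S$ is nonnegative and $\mathbb E\xi^2<\infty$.*

*(iii) $S$ is signed and $\xi$ satisfies (1).*

*Then, at every node $k$,*

$$[\hat\mu_L]_k\to\mu_k+\langle\Pi f,w\rangle\quad\text{a.s.}$$

*In particular, $[\hat\mu_L]_k\to\mu_k$ a.s. whenever $\Pi f=0$.*

Thus the weak law implies the strong law, and both hold on every infinite balanced graph. For the time shift and $H=I$, part (i) is Kolmogorov's theorem.

To interpret (1), note that $t^2\mathbb P(|\xi|>t)\le\psi(t)\le\mathbb E[\xi^2;|\xi|>t]$. Integration gives

$$\mathbb E\,\xi^2\log^2(e+|\xi|)<\infty\ \Longrightarrow\ (1)\ \Longrightarrow\ \mathbb E\,\xi^2\log(e+|\xi|)<\infty .$$

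If $\mathbb P(|\xi|>t)\sim t^{-2}(\log t)^{-\alpha}$, the variance is finite for $\alpha>1$, whereas (1) requires $\alpha>2$. Since $\psi$ is nonincreasing, (1) is equivalent to

$$\sum_{m\ge0}4^m\psi(\Lambda_m)<\infty,\qquad\Lambda_m:=2^{2^m}. \tag{3}$$

The proof uses three published results. To state them, call a sequence $(a_L)_{L\ge0}$ in $\ell^2$ with $a_0=0$ *regular* if

$$\sup\sum_i\|a_{L_{i+1}}-a_{L_i}\|^2<\infty, \tag{4}$$

and define its variation at node $y$ by

$$\omega_y:=\sup\Big(\sum_i|a_{L_{i+1}}(y)-a_{L_i}(y)|^4\Big)^{1/4}. \tag{5}$$

Both suprema run over finite increasing sequences of indices. A regular sequence converges in $\ell^2$.

- **F1** (Hopf, Dunford–Schwartz; see [15]). Let $\mathcal T$ be a positive operator on $L^1$ of a probability space that preserves constants and expectations. For $F\in L^1$, the averages $F_L=L^{-1}\sum_{\ell<L}\mathcal T^\ell F$ converge a.s., and $\epsilon\,\mathbb P(\sup_L|F_L|\ge\epsilon)\le\mathbb E|F|$.
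- **F2** (Jones, Ostrovskii and Rosenblatt [16]). For every contraction $S$ and $f\in\ell^2$, the sequence $a_L=M_L^{\mathsf T}f$ is regular.
- **F3** (Le Merdy and Xu [17, Thm. 3.1], with $p=2$, $q=4$). If $S$ is also nonnegative, then $\sum_y\omega_y^2\le C\|f\|^2$.

Our first lemma supplies the missing symmetry. A balanced shift is the mean of a random permutation [18], and permutations preserve the law of the noise.

**Lemma 1 (Transference).** *Let $S$ be balanced and $\xi$ integrable. There is an operator $\mathcal T$ as in F1, acting on functions of $w$, such that $\mathcal T\langle b,w\rangle=\langle S^{\mathsf T}b,w\rangle$ for all $b\in\ell^1$.*

The second lemma shows that, along a regular sequence, only unusually large noise entries can prevent convergence.

**Lemma 2 (Convergence criterion).** *Let $(a_L)$ be regular and $\sigma<\infty$. If*

$$\sum_y\mathbb P(|\xi|\,\omega_y>\epsilon)\le C\epsilon^{-3}\quad\text{for all }\epsilon\in(0,1], \tag{6}$$

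*then $\langle a_L,w\rangle$ converges a.s.*

The third bounds the variations when positivity is unavailable.

**Lemma 3 (Size of the variations).** *If $(a_L)$ is regular, then $\sum_{y\in B}\omega_y^2\le C\log^2(2|B|)$ for every finite nonempty $B\subset\mathcal V$. If moreover (1) holds, then so does (6).*

The three lemmas are proved in Appendix A.

*Proof of Theorem 1.* In case (i), $f\in\ell^1$. Lemma 1 identifies (2) with the averages in F1 for $F=\langle f,w\rangle$, so (2) converges a.s. The vectors $a_L-\Pi f$ are bounded in $\ell^1$ and tend to zero in $\ell^2$. Approximating $\xi$ in $L^1$ by bounded centered variables gives $\mathbb E|\langle a_L-\Pi f,w\rangle|\to0$, which identifies the limit.

In cases (ii) and (iii), $(a_L)$ is regular by F2. Condition (6) follows from F3 and Chebyshev's inequality in case (ii), and from Lemma 3 in case (iii). Lemma 2 gives a.s. convergence. The limit is the mean-square limit $\langle\Pi f,w\rangle$. ∎

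None of the three conditions can be weakened, even for $H=I$.

**Theorem 2 (Necessity).** *Let $x=\mu+w$.*

*(i) If $\mathbb E|\xi|=\infty$, the graph shift average for the time shift is a.s. unbounded.*

*(ii) If $\mathbb E\xi^2=\infty$, there are a symmetric nonnegative shift with $\Pi=0$, a positive mean $\mu$, and a node $o$ such that $|[\hat\mu_L]_o|\to\infty$ a.s.*

*(iii) If $\mathbb E\xi^2<\infty$ but (1) fails, there are a symmetric signed shift, a constant mean, and a node $o$ such that $[\hat\mu_L]_o\to\mu_o$ in mean square but $\sup_L|[\hat\mu_L]_o|=\infty$ a.s.*

*All three graphs are locally finite.*

*Proof.* See Appendix B. ∎

**Remark 2 (Other normalizations).** When $\lambda_1>1$, the average in [1] gives the normalized diffusion $S^\ell x$ a weight proportional to $\lambda_1^\ell$. For symmetric $S$ this case is covered as well. The sequence $S^{2L}f$ is regular by the spectral theorem, and F3 holds for it when $S$ is nonnegative [17, Thm. 4.4]. The same is true with $Sf$ in place of $f$. Hence, under (ii) or (iii) of Theorem 1, $[S^Lx]_k\to\mu_k$ a.s. provided $\pm1$ are not eigenvalues of $S$ on $\ell^2$. The weighted averages then converge too.

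### B. Ergodicity of Local Statistics

One realization determines more than the mean.

**Theorem 3.** *Let $S$ be balanced on an infinite graph. Let $x$ have constant mean and filter $H=\sum_\ell h_\ell S^\ell$ with $\sum_\ell|h_\ell|<\infty$. Let $\phi:\mathbb R^d\to\mathbb R$ be continuous with $|\phi(u)|\le C(1+|u|^p)$, where $p\ge1$ and $\mathbb E|\xi|^p<\infty$. Put*

$$z_y:=\phi\big(x_y,[Sx]_y,\dots,[S^{d-1}x]_y\big).$$

*Then $[M_L(z-\mathbb Ez)]_k\to0$ a.s. at every node $k$.*

*Proof.* See Appendix C. ∎

The choice $z_y=x_y[S^jx]_y$ gives covariance ergodicity under finite variance alone. The realization average of these local correlations tracks their ensemble counterpart $M_L\mathbb Ez$. Bounded functions $\phi$ give the same conclusion for local distributions.

### C. Convergence Rates

Let $S$ be balanced and fix a node $k$. Define the *effective sample size*

$$n_L:=L\Big/\sum_{\ell<L}[S^\ell]_{kk}.$$

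It equals $L$ in time. It is of order $\sqrt L$ on the undirected line, and of order $L$ whenever the associated random walk is transient. Since $1/n_L\to\Pi_{kk}$, it tends to the number of nodes, finite or infinite.

The next theorem bounds the deviations on any balanced graph by those of $n_L$ ordinary samples. Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and put $W_n:=\max_{0\le m\le n}(\xi_1+\dots+\xi_m)/n$.

**Theorem 4 (Comparison with time).** *Let $S$ be balanced, $x=\mu+w$ and $\mathbb E|\xi|<\infty$. Let $n\ge1$ be an integer, $\eta\in(0,1]$ and $\epsilon>0$. For every convex nondecreasing $\Phi\ge0$ with $\Phi(\epsilon)>0$,*

$$\mathbb P\Big([\hat\mu_L-\mu]_k>(1+\eta)\epsilon\ \text{ for some $L$ with }n_L\ge n\Big)\le\frac2{\eta^2}\,\frac{\mathbb E\Phi(W_n)}{\Phi(\epsilon)} . \tag{7}$$

*Proof.* See Appendix C. ∎

Taking $\Phi(u)=u_+^2$ and $\eta=1$, Doob's inequality gives

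$$\mathbb P\Big(\sup_{L:\,n_L\ge n}\big|[\hat\mu_L-\mu]_k\big|>\epsilon\Big)\le\frac{64\,\sigma^2}{n\epsilon^2}.$$

On a graph with $N$ nodes, $n_L\to N$. In this setting the order $1/N\epsilon^2$ of [1] therefore holds at every node, and simultaneously for all sufficiently large $L$.

Taking instead $\Phi(u)=e^{n\theta u}$, Doob's inequality bounds the left side of (7) by

$$8\eta^{-2}e^{-nI(\epsilon)},\qquad I(\epsilon):=\sup_{\theta\ge0}\big(\theta\epsilon-\log\mathbb Ee^{\theta\xi}\big). \tag{8}$$

This is Cramér's exponent, and it leads to the a.s. rate.

**Corollary 1 (Iterated logarithm).** *Let $S$ be balanced on an infinite graph, $x=\mu+w$ and $\sigma<\infty$. At every node $k$,*

$$\limsup_{L\to\infty}\sqrt{\frac{n_L}{2\log\log n_L}}\;\big|[\hat\mu_L-\mu]_k\big|\le\sigma\quad\text{a.s.}$$

*Proof.* See Appendix C. ∎

For the time shift, equality holds by the Hartman–Wintner theorem, so the constant is optimal.

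## IV. Optimal Mean Estimation with Graph Filters

The mean squared error can be lowered by replacing $M_L$ with another graph filter [1], [19]. Assume $0<\sigma<\infty$ and consider two families.

The *optimal $L$-tap estimator* at node $k$ is $[q(S)x]_k$, where $q$ minimizes the mean squared error at $k$ among polynomials of degree less than $L$ with $q(1)=1$.

For symmetric $S$, the *ideal low-pass estimator* with cutoff $\delta$ keeps the frequencies in $[1-\delta,1]$, which include the mean. It equals $\mu+\mathbf 1_{[1-\delta,1]}(S)Hw$. On a finite graph and for small $\delta$, this is the optimal filter of [1].

**Theorem 5.** *(i) Suppose (1) holds. For every shift, linear graph process and node, the optimal $L$-tap estimators converge a.s. to the limit in Theorem 1. For symmetric shifts, so do the ideal low-pass estimators along any sequence of cutoffs decreasing to zero.*

*(ii) Suppose (1) fails, and let $H=I$. On the graph of Theorem 2(iii), the optimal $L$-tap estimators at $o$ are a.s. unbounded. There is also a symmetric balanced shift on an infinite graph for which the ideal low-pass estimators at one node are a.s. unbounded along a sequence of cutoffs decreasing to zero.*

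*Proof.* See Appendix D. ∎

On the last graph, the graph shift average converges a.s. at every node by Theorem 1(i). The ideal filters converge in mean square, yet diverge for almost every realization.

The argument also gives a statement that does not mention graphs.

**Corollary 2.** *Let $w$ be an i.i.d. centered sequence with finite variance. The series $\sum_i\langle d_i,w\rangle$ converges a.s. for every orthogonal sequence $(d_i)$ in $\ell^2$ with $\sum_i\|d_i\|^2<\infty$ if and only if (1) holds.*

*Proof.* The partial sums of $(d_i)$ are regular, so Lemmas 2 and 3 give sufficiency. Necessity is Lemma 4 in Appendix B. ∎

Kolmogorov's theorem on random series is the case where the $d_i$ are multiples of coordinate vectors. Condition (1) is thus exactly what makes that theorem valid in every orthonormal basis.

## V. Conclusions

We proved a strong law for graph shift averages at every node, and found the exact condition on the noise for balanced, nonnegative and signed shifts. On balanced graphs, the law extends to local statistics and obeys the classical deviation bounds in terms of an effective sample size. The conditions are exact for each class as a whole, and a particular graph may need less. We have not determined whether optimal $L$-tap estimators require (1) when the shift is nonnegative.

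## Appendix A. Proving the Strong Law: Lemmas 1–3

*Proof of Lemma 1.* Enumerate the nodes and let $B$ be the leading $n\times n$ block of $S$. It is a corner of the doubly stochastic matrix

$$\begin{pmatrix}B&I-\operatorname{diag}(B\mathbf 1)\\ I-\operatorname{diag}(B^{\mathsf T}\mathbf 1)&B^{\mathsf T}\end{pmatrix}.$$

By the Birkhoff–von Neumann theorem, $B$ is the mean of a random $0$–$1$ matrix with at most one $1$ in each row and column. Pad these matrices with zeros and take a subsequential limit in law in the compact space $\{0,1\}^{\mathcal V\times\mathcal V}$.

The limit has mean $S$ and at most one $1$ in each row and column. Since the rows and columns of $S$ sum to one, it is a.s. a permutation matrix $P$. Set $(\mathcal TF)(w)=\mathbb E_PF(Pw)$. Each permutation preserves the law of $w$, so $\mathcal T$ is as in F1. Finally, $\mathbb E_P\langle b,Pw\rangle=\langle S^{\mathsf T}b,w\rangle$. ∎

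*Proof of Lemma 2.* We use chaining with truncation, in the manner of Ossiander [20].

We may assume that $\xi$ is symmetric. Indeed, if $w'$ is an independent copy of $w$, then $w-w'$ also satisfies (6). If $\langle a_L,w-w'\rangle$ converges a.s., Fubini's theorem gives constants $c_L$ such that $\langle a_L,w\rangle-c_L$ converges a.s. Mean-square convergence then forces $c_L$ to converge. We also discard the nodes with $\omega_y=0$, which contribute nothing.

For $r\ge0$, define

$$w^{[r]}_y=w_y\mathbf 1\{|w_y|\omega_y\le2^{-r}\},\qquad w^{(r)}=w^{[r]}-w^{[r+1]},\qquad p_{y,r}=\mathbb P(w^{(r)}_y\ne0).$$

By (6), $\sum_yp_{y,r}\le C8^r$. Let $\tau_*(L)$ and $\omega_y(L)$ be the suprema (4) and (5) restricted to indices at most $L$. The function

$$\tau(L):=\tau_*(L)+\sum_{r\ge0}16^{-r}\sum_yp_{y,r}\,\frac{\omega_y(L)^4}{\omega_y^4}$$

is bounded and nondecreasing. Call the level sets of $\lfloor2^{13r}\tau(L)\rfloor$ *cells of order $r$*. They are intervals of indices, nested as $r$ grows, and there are at most $C2^{13r}$ of them.

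Let $I$ be a cell of order $r$, and let $o_I(y)\le\omega_y$ be the oscillation of $a_L(y)$ over $L\in I$. The suprema $\tau_*(L)$ and $\omega_y(L)^4$ are superadditive over adjacent intervals. Therefore

$$\|a_L-a_{L'}\|^2\le2^{-13r}\quad(L,L'\in I),\qquad\sum_yp_{y,r}\Big(\frac{o_I(y)}{\omega_y}\Big)^4\le2^{-9r}. \tag{9}$$

For each cell $J\subset I$ of order $r+1$, put

$$Z_I=\sum_y|w_y^{(r)}|\,o_I(y),\qquad Y_J=\langle a_{\min J}-a_{\min I},\,w^{[r+1]}\rangle .$$

Both are sums of independent terms bounded in absolute value by $2^{-r}$. By Hölder's inequality and (9),

$$\mathbb EZ_I\le2^{-r}(C8^r)^{3/4}(2^{-9r})^{1/4}\le C2^{-r}.$$

The terms of $Y_J$ are symmetric, and $\mathbb EY_J^2\le\sigma^22^{-13r}$. The bounds $e^u\le1+2u$ and $\cosh u\le1+u^2$ on $[0,1]$ now give $\mathbb Ee^{2^rZ_I}\le C$ and $\mathbb Ee^{\pm2^rY_J}\le C$.

The probability that some $Z_I$ or $|Y_J|$ of this order exceeds $10r2^{-r}$ is thus at most $C2^{13r}e^{-10r}$. This is summable, so a.s. it happens for only finitely many $r$.

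Let $\pi_r(L)$ be the first index of the cell of order $r$ containing $L$, and set

$$D_r(L)=\langle a_L-a_{\pi_r(L)},w^{[r]}\rangle.$$

Then $|D_r(L)-D_{r+1}(L)|\le Z_I+|Y_J|$ for the cells $I,J$ containing $L$. For each fixed $L$, (9) gives $D_r(L)\to0$ a.s. Hence a.s., for all large $R$,

$$\sup_L|D_R(L)|\le20\sum_{r\ge R}r2^{-r}.$$

The index $\pi_R(L)$ is eventually constant in $L$. By (6), $w-w^{[R]}$ a.s. has finite support, so $\langle a_L,w-w^{[R]}\rangle$ converges. The upper and lower limits of $\langle a_L,w\rangle$ therefore differ by at most $40\sum_{r\ge R}r2^{-r}$. Let $R\to\infty$. ∎

*Proof of Lemma 3.* We adapt the dyadic argument of Rademacher and Menshov; see [21] for related variational estimates.

Rescale so that $\tau_*\le1$. Define $a(t)$ on $[0,1]$ by $a(\tau_*(L))=a_L$, interpolating linearly and extending by the limit. Splitting an interval into at most three pieces gives

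$$\|a(t)-a(s)\|^2\le3|t-s|. \tag{10}$$

Let $\Delta_I$ be the increment of $a$ over a dyadic interval $I$, and put

$$U_j(y)=\Big(\sum_{|I|=2^{-j}}\Delta_I(y)^4\Big)^{1/4}.$$

Every interval decomposes into dyadic intervals, at most two of each length. Minkowski's inequality thus gives $\omega_y\le2\sum_jU_j(y)$.

By (10), $\sum_yU_j(y)^2\le3$ and $\sum_yU_j(y)^4\le9\cdot2^{-j}$. Consequently

$$\|U_j\|_{\ell^2(B)}\le\sqrt3\,\min\big\{1,(|B|2^{-j})^{1/4}\big\}.$$

Summing over $j$ proves the first claim.

Now arrange the nonzero variations in decreasing order $\omega_{(1)}\ge\omega_{(2)}\ge\cdots$. The first claim gives $\omega_{(n)}\le Cn^{-1/3}$, so $\epsilon/\omega_{(n)}\ge n^{1/4}$ once $n\ge(C/\epsilon)^{12}$. Since $\mathbb P(|\xi|>t)\le\psi(t)/t^2$ and $\psi\le\sigma^2$,

$$\epsilon^2\sum_n\mathbb P(|\xi|\omega_{(n)}>\epsilon)\le C\log^2(2/\epsilon)+\sum_n\omega_{(n)}^2\,\psi(n^{1/4}).$$

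The indices $\Lambda_{m+2}\le n<\Lambda_{m+3}$ contribute at most $C4^m\psi(\Lambda_m)$ to the last sum. It is therefore finite by (3), and (6) follows. ∎

## Appendix B. Necessity: Proof of Theorem 2

Part (i) is the classical converse of Kolmogorov's strong law.

*Proof of (ii).* Take disjoint finite layers $\mathcal B_0=\{o\},\mathcal B_1,\dots$, and set

$$v_m=\frac{\mathbf 1_{\mathcal B_m}}{\sqrt{|\mathcal B_m|}},\qquad S=\frac12\sum_{m\ge0}\big(v_mv_{m+1}^{\mathsf T}+v_{m+1}v_m^{\mathsf T}\big).$$

Then $\|S\|\le1$. The fixed vectors are the multiples of $\mu=\sum_m(m+1)v_m$, which is not in $\ell^2$, so $\Pi=0$. Moreover, $[\hat\mu_{m+1}]_o$ equals $2^{-m}\langle v_m,w\rangle/(m+1)$ plus a function of the earlier layers.

Let $\varphi$ be the characteristic function of $\xi$. Infinite variance and Fatou's lemma give $(1-|\varphi(t)|^2)/t^2\to\infty$ as $t\to0$. Hence $|\varphi(t/\sqrt n)|^n\to0$ for every $t\ne0$. Esseen's inequality,

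$$\sup_c\mathbb P(|X-c|\le K)\le CK\int_{|t|\le1/K}|\mathbb Ee^{itX}|\,dt,$$

then allows us to choose $|\mathcal B_m|$ so large that $\mathbb P(|[\hat\mu_{m+1}]_o|\le m)\le2^{-m}$. The Borel–Cantelli lemma completes the proof. ∎

Part (iii) rests on the following construction. Like Menshov's example [11], it uses the logarithmic growth of conjugate Dirichlet sums. Here each frequency band is sampled at a density matched to the tail of $\xi$.

**Lemma 4.** *Suppose $\sigma<\infty$ and (1) fails. There are finite sets $\{o\}=\mathcal V_0\subset\mathcal V_1\subset\cdots$ with union $\mathcal V$, and nonzero orthogonal vectors $d_1,d_2,\dots$ grouped into consecutive finite stages, with these properties.*

*(a) Each vector of stage $s$ is supported on $\mathcal V_s$, is constant on $\mathcal V_{s-1}$, and has zero sum.*

*(b) $\sum_id_i=e_o$.*

*(c) The vectors $b_j=e_o-\sum_{i\le j}d_i$ satisfy $\sup_j|\langle b_j,w\rangle|=\infty$ a.s.*

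*Proof.* We construct stage $s$, given $\mathcal V_{s-1}$. Put $N=|\mathcal V_{s-1}|$ and $\gamma=1/(40sN)$.

*Choice of scales.* Pick $t_m\ge\Lambda_m$ with $t_m^2\mathbb P(|\xi|>t_m)\ge\psi(\Lambda_m)/2$, and let $q_m=\lfloor\gamma^24^mt_m^2\rfloor$. For large $m$ we have $q_m\ge2\Lambda_m$ and $q_m\mathbb P(|\xi|>t_m)\ge\gamma^24^m\psi(\Lambda_m)/4$. Since (3) fails, some finite set $\mathcal M$ of such $m$ satisfies

$$\sum_{m\in\mathcal M}q_m\,\mathbb P(|\xi|>t_m)\ge1. \tag{11}$$

*A family with large primitives.* For $m\in\mathcal M$ and $0\le i<q_m$, define on $[0,1]$

$$\phi_{m,i}(u)=\frac2{\sqrt{q_m}}\sum_{\Lambda_{m-1}\le\nu<\Lambda_m}\sin\big(2\pi\nu(u-i/q_m)\big).$$

All frequencies are below $q_m/2$. By discrete Fourier orthogonality, $\sum_i\langle\phi_{m,i},g\rangle^2$ equals the energy of $g\in L^2[0,1]$ in the $m$th band. The bands are disjoint, so $J_0g:=(\langle\phi_{m,i},g\rangle)_{m,i}$ is a contraction.

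Let $\Psi_{m,i}(u)=\int_0^u\phi_{m,i}$. Its mean on $[0,1]$ exceeds its value at $i/q_m$ by $(\pi\sqrt{q_m})^{-1}\sum_\nu1/\nu$, and $\sum_\nu1/\nu\ge2^{m-1}\log2$. Hence

$$\max|\Psi_{m,i}|\ge\frac{2^m\log2}{4\pi\sqrt{q_m}}>\frac1{20\gamma t_m}=\frac{2sN}{t_m}. \tag{12}$$

Choose $Q$ so large that all these maxima still exceed $2sN/t_m$ on the grid $\{j/Q\}$.

*The vectors.* For $1\le j\le Q$, let $\chi_j=\mathbf 1_{[(j-1)/Q,\,j/Q)}-1/Q$, and restrict $J_0$ to the span of these functions. The map

$$J_1g=\big(J_0g,\,(I-J_0^{*}J_0)^{1/2}g\big)$$

is an isometry into a finite-dimensional Euclidean space. So is $Jg=(J_1g,-J_1g)/\sqrt2$, whose values have zero sum. Let the coordinates of $J$ be the new nodes $\mathcal V_s\setminus\mathcal V_{s-1}$, and put

$$\beta=\frac{\mathbf 1_{\mathcal V_{s-1}}}{N}-\frac{\mathbf 1_{\mathcal V_s}}{|\mathcal V_s|}.$$

Then $\|\beta\|^2=1/N-1/|\mathcal V_s|\ge1/(2N^2)$, and $\beta$ is orthogonal to the range of $J$. The vectors of stage $s$ are

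$$\beta/Q+\|\beta\|\,J\chi_j,\qquad1\le j\le Q.$$

They satisfy (a) and sum to $\beta$. They are mutually orthogonal because $\langle\chi_j,\chi_l\rangle=\delta_{jl}/Q-1/Q^2$. Property (a) gives orthogonality between stages. The remainder after stage $s$ is $\mathbf 1_{\mathcal V_s}/|\mathcal V_s|$, which tends to zero, so (b) holds.

*Divergence.* Let $\rho_y=\sup_j|b_j(y)|\le1$. After $j$ steps of stage $s$, the remainder takes the values $c\pm\|\beta\|\Psi_{m,i}(j/Q)/\sqrt2$ at the two nodes associated with $(m,i)$, with a common $c$. By (12), one of these nodes has $\rho_y\ge s/t_m$. By (11), every stage $s\ge K$ contributes at least one to the sum

$$\sum_y\mathbb P(|\xi|\rho_y>K). \tag{13}$$

This sum is therefore infinite for every $K$.

Boundedness of $\langle b_j,w\rangle$ is a tail event. Suppose it has probability one, and let $\tilde w=w-w'$ with $w'$ an independent copy. Lévy's inequality for the largest of independent symmetric vectors [22, Prop. 2.3] gives, for large $K$,

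$$\mathbb P\Big(\sup_y|\tilde w_y|\rho_y>K\Big)\le2\,\mathbb P\Big(\sup_j|\langle b_j,\tilde w\rangle|>K\Big)<1.$$

By independence, $\sum_y\mathbb P(|\tilde w_y|\rho_y>K)<\infty$. But $\mathbb P(|\tilde w_y|>t)\ge\frac12\mathbb P(|\xi|>2t)$ for all large $t$, so (13) is finite at $2K$. This contradiction proves (c). ∎

*Proof of (iii).* Put $u_i=d_i/\|d_i\|^2$, $u_0=0$ and $g_i=u_i-u_{i-1}$. By (b), $u_i(o)=1$. By (a), a vector $u_i$ of stage $s$ therefore equals one on $\mathcal V_{s-1}$. For $s\ge2$, it follows that $g_i$ is supported on $\mathcal V_s\setminus\mathcal V_{s-2}$. Define

$$S=I-\sum_{i\ge1}\kappa_ig_ig_i^{\mathsf T},\qquad\kappa_i\|g_i\|^2=\frac{2^{-i}}{L_{i-1}}, \tag{14}$$

with integers $1=L_0<L_1<\cdots$ chosen below. This shift is symmetric and locally finite, with $0\preceq S\preceq I$ and $S\mathbf 1=\mathbf 1$.

Let $S_j$ be obtained by keeping only the terms $i\le j$. Its fixed space is the orthogonal complement of $d_1,\dots,d_j$, so $M_L(S_j)e_o\to b_j$ as $L\to\infty$. Since $S_j$ depends only on $L_0,\dots,L_{j-1}$, we can choose $L_j$ with $\|M_{L_j}(S_j)e_o-b_j\|\le2^{-j}$.

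By (14), $\|S-S_j\|\le2^{-j}/L_j$. Hence $\|M_{L_j}e_o-b_j\|\le2^{1-j}$. This gives $\Pi e_o=0$ and $\langle M_{L_j}e_o-b_j,w\rangle\to0$ a.s. The claim follows from (c). Restricting to the connected component of $o$ does not change the estimates at $o$. ∎

## Appendix C. Balanced Graphs: Theorems 3 and 4 and Corollary 1

*Proof of Theorem 3.* Absorb the mean into $\phi$ and use the maximum norm on $\mathbb R^d$. There are a constant $c$ and a convex combination $K$ of powers of $S$ such that $|S^jH|\le cK$ entrywise for all $j<d$. The matrix $K$ is doubly stochastic and commutes with $S$.

Suppose first that $\xi$ is bounded, not necessarily centered, and that $\phi$ is Lipschitz. For $b\in\ell^1$, changing $w_y$ changes $\langle b,z\rangle$ by at most $C[K^{\mathsf T}|b|]_y$. Since $\|K\|\le1$, the bounded differences inequality gives

$$\mathbb E\langle b,z-\mathbb Ez\rangle^4\le C\|b\|^4.$$

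Interpolate the regular sequence $a_L=M_L^{\mathsf T}e_k$ as in (10). By Kolmogorov's continuity criterion, $\langle a(t),z-\mathbb Ez\rangle$ has a continuous version. Thus $\langle a_L,z-\mathbb Ez\rangle$ converges a.s. The limit is zero because $\|a_L\|\to0$.

In general, fix $\epsilon>0$ and $R\ge1$. Cutting off $\phi$ and approximating uniformly yields a Lipschitz function $\phi_0$ with

$$|\phi(u)-\phi_0(u)|\le\epsilon+C_1(|u|^p-R)_+,$$

where $C_1$ does not depend on $R$ or $\epsilon$. Let $z'$ be the statistic computed from $\phi_0$ and the inputs $w_y\mathbf 1\{|w_y|\le R'\}$. By Jensen's inequality, $|z-z'|\le K\zeta(w)$ entrywise, where

$$\zeta(t)=\epsilon+C_1(c^p|t|^p-R)_++c\operatorname{Lip}(\phi_0)\,|t|\,\mathbf 1\{|t|>R'\}.$$

Choose $R$, then $\phi_0$, then $R'$, so that $\mathbb E\zeta(\xi)\le3\epsilon$. Theorem 1(i) gives $[M_LK\zeta(w)]_k\to\mathbb E\zeta(\xi)$ a.s. Together with the bounded case, this shows that $\limsup_L|[M_L(z-\mathbb Ez)]_k|\le6\epsilon$ a.s. ∎

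*Proof of Theorem 4.* Put $G_r(y)=\sum_{\ell<r}[S^\ell]_{ky}$. This is the expected number of visits to $k$ before time $r$ by the chain with transition matrix $S^{\mathsf T}$ started at $y$. The strong Markov property gives $G_r(y)\le G_r(k)$.

Fix $m$ with $n_m\ge n$, and define

$$Y=\max_{0\le r\le m}\frac{\langle G_r,w\rangle}{m}\ge0.$$

We first show that $\mathbb E\Phi(Y)\le\mathbb E\Phi(W_n)$. The numbers $p_y=nG_m(y)/m$ lie in $[0,1]$ and sum to $n$. Place intervals of these lengths along $[0,n)$ and select those that meet a uniformly shifted copy of $\mathbb Z$. This yields a random set $B$ of $n$ nodes with $\mathbb P(y\in B)=p_y$. Independently of $B$ and $w$, draw times $\theta_y$ with $\mathbb P(\theta_y\le r)=G_r(y)/G_m(y)$ for $r\le m$. Then

$$\frac{\langle G_r,w\rangle}{m}=\mathbb E\Big[\frac1n\sum_{y\in B,\ \theta_y\le r}w_y\ \Big|\ w\Big].$$

For fixed $B$ and $\theta$, the inner sums are partial sums of $n$ independent copies of $\xi$. Jensen's inequality proves the claim.

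Call $L$ *covered by $m$* if $q=\lceil L/m\rceil$ satisfies $qm\le(1+\eta)L$. Splitting the first $L$ powers of $\mathcal T$ into blocks of length at most $m$, Lemma 1 gives, for covered $L$,

$$[M_Lw]_k\le(1+\eta)\,\frac1q\sum_{i<q}\mathcal T^{im}Y.$$

Apply Jensen's inequality and then F1, for the operator $\mathcal T^m$ and the function $\Phi(Y)$. The probability that some covered $L$ has $[M_Lw]_k>(1+\eta)\epsilon$ is at most $\mathbb E\Phi(W_n)/\Phi(\epsilon)$.

It remains to cover $\mathcal L=\{L:n_L\ge n\}$, which we may assume nonempty. Its least element $m_0$ covers every $L\ge m_0/\eta$. Split $[m_0,m_0/\eta)$ into at most $\eta^{-2}$ intervals of length at most $\eta m_0$. In each of them, the largest element of $\mathcal L$ covers the other elements. A union bound over at most $2\eta^{-2}$ choices of $m$ proves (7). ∎

*Proof of Corollary 1.* The truncation follows de Acosta [23]. Assume $\sigma=1$ and fix $\eta\in(0,1]$. For large $j$, put

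$$N_j=\lceil(1+\eta)^j\rceil,\qquad\epsilon_j=\sqrt{\frac{2\log\log N_j}{N_j}},\qquad c_j=\frac\eta{2\epsilon_j}.$$

Write $w=w'+w''$, where $w'_y$ is $w_y\mathbf 1\{|w_y|\le c_j\}$ minus its mean.

The entries of $w'$ are bounded by $2c_j$ and have variance at most one. Bernstein's inequality shows that their exponent in (8) satisfies $I((1+\eta)\epsilon_j)\ge(1+\eta)\epsilon_j^2/2$. Therefore

$$\mathbb P\Big(\sup_{L:\,n_L\ge N_j}[M_Lw']_k>(1+\eta)^2\epsilon_j\Big)\le8\eta^{-2}(\log N_j)^{-1-\eta}.$$

By Lemma 1 and F1,

$$\mathbb P\Big(\sup_L|[M_Lw'']_k|>\eta\epsilon_j\Big)\le4\eta^{-2}c_j\,\mathbb E\big[|\xi|;|\xi|>c_j\big].$$

Both bounds are summable in $j$, the second because $c_j$ grows geometrically and $\sigma<\infty$. Thus a.s., for all large $j$ and all $L$ with $N_j\le n_L<N_{j+1}$,

$$[M_Lw]_k\le\big((1+\eta)^2+\eta\big)\epsilon_j.$$

Since $n_L\to\infty$, letting $\eta\to0$ gives the upper bound. The lower bound follows by replacing $w$ with $-w$. ∎

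## Appendix D. Optimal Mean Estimation: Proof of Theorem 5

*Proof of (i).* The error of the optimal $L$-tap estimator is $\langle a_L,w\rangle$, where $a_L$ is $f$ minus its projection onto

$$\mathcal K_L=\operatorname{span}\{(I-S^{\mathsf T})^if:1\le i<L\}.$$

These spaces are nested, so the increments of $a_L$ for $L\ge1$ are orthogonal and the sequence is regular. We have $\Pi a_L=\Pi f$ and $\|a_L\|\le\|M_L^{\mathsf T}f\|\to\|\Pi f\|$. Hence $a_L\to\Pi f$.

The weights $\mathbf 1_{[1-\delta,1]}(S)f$ also have orthogonal increments and tend to $\Pi f$. In both cases, Lemmas 2 and 3 apply. ∎

*Proof of (ii).* For the shift (14), $\langle u_i,b_j\rangle=\mathbf 1\{i>j\}$, and so $(I-S)b_j=\kappa_{j+1}g_{j+1}$. By induction,

$$\mathcal K_{j+1}=\operatorname{span}\{g_1,\dots,g_j\}=\operatorname{span}\{d_1,\dots,d_j\}.$$

The optimal $(j+1)$-tap weights at $o$ are therefore exactly $b_j$, and Lemma 4(c) applies.

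For the balanced example, let $P_s$ be the orthogonal projection onto the zero-sum vectors supported on $\mathcal V_s$. Choose numbers $\eta_i\in(0,1/|\mathcal V_s|)$, strictly decreasing within each stage $s$, and put

$$E_s=\sum_{i\in\text{stage }s}\eta_i\frac{d_id_i^{\mathsf T}}{\|d_i\|^2},\qquad S=I-\sum_{s\ge1}2^{-s}(P_s+E_s).$$

Every entry of $E_s$ is smaller than $1/|\mathcal V_s|$ in absolute value. On $\mathcal V_s$, the matrix $P_s+E_s$ thus has negative off-diagonal entries, diagonal entries below one, and zero row sums. It follows that $S$ is symmetric and balanced, with positive entries.

By Lemma 4(a), a vector $d_i$ of stage $s$ is an eigenvector of $I-S$ with eigenvalue $\delta_i=2^{-s}(2+\eta_i)$. These eigenvalues decrease strictly to zero. By Lemma 4(b),

$$\mathbf 1_{[1-\delta_{j+1},\,1]}(S)\,e_o=b_j,$$

and Lemma 4(c) completes the proof. ∎
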